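# The Exact Price of Bandwidth Selection for Kernel Density Functionals Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bandwidth that minimizes the mean square error (MSE) of the kernel estimator of $\int\gamma(x)f^2(x)\,dx$ depends on the unknown density $f$. We determine how closely a data-driven bandwidth can approach this minimum. The kernel is a symmetric Lipschitz probability density with mild decay, and $f$ is bounded with $\operatorname{Var}\{\gamma(X)f(X)\}>0$. The weight $\gamma$ is bounded and Lipschitz; if it is not constant, the minimum is taken over $h\le n^{-1/4}$. When $\gamma$ is the square of a Lipschitz function, for example $\gamma=1$, we construct a selector whose MSE is at most $(C_K+o(1))(\log n)^{4/5}$ times the minimum at every such density. The constant $C_K$ is explicit, and no estimator of any kind achieves a smaller one at all such densities. The same selector attains the exact minimax factor on Sobolev classes of order $0<s<1/4$ that contain a smooth inner point, and it matches the minimum asymptotically when $s>1/4$. When $\gamma$ changes sign, the minimax factor for $0<s<1/4$ is instead of order $n^{(1-4s)/(1+4s)}$.

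## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations with density $f$. In a location-scale family, the two parameters are determined by $\int f^2$ and $\int xf^2$ (Ahmad [1]). Both integrals have the form $U=\int\gamma f^2$, which can be estimated by

$$\widehat U(h)=\binom n2^{-1}\sum_{i<j}\frac{\gamma(X_i)+\gamma(X_j)}2K_h(X_i-X_j),\qquad K_h(x)=h^{-1}K(x/h).\tag{1}$$

For twice differentiable $f$, the main theorem of Chen [2] expands the bias and variance of (1). It leads to an optimal bandwidth of order $n^{-2/5}$ and to Normal scale and plug-in rules for estimating that bandwidth. The theorem concerns nonrandom $h$, so it does not give the MSE of the estimator that is finally computed from the data.

Related expansions and bandwidth rules are due to Hall and Marron [3] and Powell and Stoker [4]. Chacón and Tenreiro [5] studied exact optimal bandwidths. Bickel and Ritov [6] identified smoothness $1/4$ as the threshold for root-$n$ estimation. For smoothness $s<1/4$, Efromovich and Low [7] showed that adaptation multiplies the minimax MSE by $(\log n)^{4s/(1+4s)}$. Laurent and Massart [8] and Laurent [9] attained the adaptive rates with penalized projection estimators, whose risk bounds inflate the variance by a full logarithm. Giné and Nickl [10] attained them with (1) for $\gamma=1$ and a data-driven bandwidth. Klemelä [11] obtained sharp adaptive constants in Gaussian white noise. Later adaptation results include those of Mukherjee et al. [12] and Cleanthous et al. [13].

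These minimax results do not determine how the risk at a given density compares with that of the best bandwidth *for that density*. In density estimation this question was settled by Stone [14], who showed that cross-validation is asymptotically as good as the best bandwidth at every bounded density. We show that the corresponding statement for (1) is false, and we find the sharp statement that replaces it. Under the assumptions of Section 2.1, and for weights with a Lipschitz square root, the best possible factor is $C_K(\log n)^{4/5}$, where

$$C_K=\frac54\left(\frac{32}{15\pi R(K)\sqrt{\mu_2}}\right)^{4/5},\qquad R(K)=\int K^2,\quad \mu_2=\int u^2K(u)\,du.\tag{2}$$

For the Gaussian kernel, $C_K\approx2.52$. For weights that change sign, the factor is a power of $n$. To our knowledge, the exponent $4/5$, the constant (2), and this dichotomy are new.

Several of our tools are borrowed. Maximizing penalized quadratic statistics comes from [8, 9]. The filter $(1-t^2)_+$ and its least favorable profile belong to the optimal recovery approach of Donoho and Nussbaum [15] and Klemelä [11]. The lower bounds use random sign perturbations as in [6], and they set a smooth hypothesis against a rough one as in [7].

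Section 2.1 describes the MSE without smoothness assumptions. Section 2.2 gives the selector and its risk, and Section 2.3 gives the lower bounds. Sections 3 and 4 discuss and summarize the results. All proofs are in the appendices.

## 2. Main Results

### 2.1. Optimal Bandwidth without Smoothness

Two conditions are assumed throughout.

**(A1)** $K$ is an even Lipschitz probability density, and $K(u)+|uK'(u)|\le C(1+|u|)^{-4}$ almost everywhere.

**(A2)** All densities vanish outside a closed interval $I$, possibly $\mathbb R$. The weight $\gamma$ is Lipschitz on $\mathbb R$, and $|\gamma|\le1$.

The Gaussian and Epanechnikov kernels satisfy (A1). Only the values of $\gamma$ on $I$ matter, and the bound $1$ is a normalization. Thus (A2) covers $\gamma=1$ on $\mathbb R$ and $\gamma(x)=x$ on bounded intervals. We distinguish two types of weight.

**(P)** $\gamma=w^2$ for a Lipschitz function $w\ge0$.

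**(S)** $\gamma$ takes both signs on $I$.

Put

$$V=4\operatorname{Var}\{\gamma(X_1)f(X_1)\},\qquad A=\int\gamma^2f^2,\qquad B(h)=E\widehat U(h)-U=\int\gamma f\,(K_h*f-f).$$

Call a class $\mathcal F$ of densities *regular* if

$$\sup_{\mathcal F}\|f\|_\infty<\infty,\qquad \inf_{\mathcal F}V>0,\qquad \lim_{u\to0}\sup_{\mathcal F}\|f(\cdot+u)-f\|_2=0.$$

Every bounded density with $V>0$ forms a regular class by itself. For $\gamma=1$, the condition $V>0$ excludes only the uniform densities on sets. We write $\varphi_g(t)=\int e^{itx}g(x)\,dx$, and $H^s$ denotes the $L^2$ Sobolev space on $\mathbb R$.

**Proposition 1.** *Uniformly over a regular class, as $n\to\infty$ and $h\to0$ in any manner,*

$$\operatorname{MSE}_f(h):=E(\widehat U(h)-U)^2=(1+o(1))\left\{\frac Vn+\frac{2R(K)A}{n^2h}\right\}+B(h)^2.\tag{3}$$

*Under* (P), *with $\nu(dt)=|\varphi_{wf}(t)|^2dt/(2\pi)$,*

$$B(h)=-b(h)+O(h^2),\qquad b(h)=\int\{1-\varphi_K(ht)\}\,\nu(dt),\tag{4}$$

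*and the remainder vanishes if $\gamma$ is constant. For any weight satisfying* (A2) *and $0<s\le1$, we have $|B(h)|\le C\|f\|_{H^s}^2h^{2s}$. If $f\in H^1$, then $B(h)/h^2\to-\frac12\mu_2\int(\gamma f)'f'$.*

Appendix A gives the proof, which uses standard arguments (compare [10]). For bounded Lipschitz weights, the proposition gives the expansion of [2, Theorem 1] with one derivative of $f$, and (3) needs none.

The *oracle risk*, and the *oracle ratio* of an arbitrary estimator $\widehat\Theta_n$, are

$$\rho_n(f)=\inf_{h\in\mathcal H_n}\operatorname{MSE}_f(h),\qquad \mathcal R_n(\widehat\Theta_n,f)=\frac{E_f(\widehat\Theta_n-U)^2}{\rho_n(f)}.\tag{5}$$

Here $\mathcal H_n=(0,\infty)$ if $\gamma$ is constant, and $\mathcal H_n=(0,n^{-1/4}]$ otherwise. The second range eventually contains every bandwidth of order $n^{-2/5}$.

### 2.2. Safeguarded Bandwidth Selection

Assume (P). The selector computes a lower confidence bound for $U$ and reduces the bandwidth until (1) reaches that bound. Let

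$$G(u)=\frac{2(\sin u-u\cos u)}{\pi u^3},\qquad\text{so that}\qquad \varphi_G(t)=(1-t^2)_+,\quad R(G)=\frac8{15\pi}.$$

Put $\ell=\sqrt{\log n}$ and $\mathcal T=\{ne^{j/\ell}:j=0,1,\dots\}\cap[n,n^2]$. For $T\in\mathcal T$, define

$$\Gamma_T(x,y)=w(x)w(y)\,TG(T(x-y)),\qquad x_T=\log(T/n)+\ell,\qquad r_T=\frac{\sqrt{Tx_T}}n.$$

Let $\widehat Q_T$ and $\widehat a_T$ be the averages of $\Gamma_T(X_i,X_j)$ and $\Gamma_T^2(X_i,X_j)/T$ over $i<j$. Let $\widehat h_0>0$ be any initial bandwidth, for instance one of the rules in [2].

*Step 1.* Compute

$$\widetilde U=\max_{T\in\mathcal T}(\widehat Q_T-p_T),\qquad p_T=2r_T\sqrt{\widehat a_T}+700r_T^2.\tag{6}$$

*Step 2.* With $h_1=(\log n)/n$, let $\widehat h_2$ be the largest minimizer of $(\widetilde U-\widehat U(h))_+$ over $[n^{-3},h_1]$.

*Step 3.* Set $\widehat h=\widehat h_0$ if $|\widehat U(\widehat h_0)-\widehat U(\widehat h_2)|\le(n\ell)^{-1/2}$, and set $\widehat h=\widehat h_2$ otherwise.

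The procedure uses no bound on $f$ and no smoothness index.

**Theorem 2.** *Assume* (P), *and let $\mathcal F$ be regular.*

*(a) Uniformly over $\mathcal F$,*

$$\mathcal R_n(\widehat U(\widehat h),f)\le C_K\{\log_+(n\rho_n(f))\}^{4/5}+o\big((\log n)^{4/5}\big).\tag{7}$$

*In particular, at every bounded density with $V>0$,*

$$\limsup_{n\to\infty}\frac{\mathcal R_n(\widehat U(\widehat h),f)}{(\log n)^{4/5}}\le C_K.\tag{8}$$

*(b) If $\mathcal F$ is bounded in $H^s$ for some $s>1/4$, then $\sup_{\mathcal F}\mathcal R_n(\widehat U(\widehat h),f)\le1+o(1)$.*

*(c) If $f\in\mathcal F\cap H^1$ and $P(n^{-1/2}\le\widehat h_0\le n^{-1/3})\to1$, then $P(\widehat h=\widehat h_0)\to1$.*

Appendix B gives the proof.

*Remarks.* (1) By part (c), a rule of order $n^{-2/5}$ is left unchanged at smooth densities with probability tending to one.

(2) On regular classes bounded in $H^s$, $0<s<1/4$, the selector also attains the rate $(\sqrt{\log n}/n)^{4s/(1+4s)}$ of [9, 10] in root mean square. To see this, take $T\asymp(n^2/\log n)^{1/(1+4s)}$ in (B.6), where $\beta(T)\le CT^{-2s}$, and apply (B.9).

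### 2.3. The Price of Bandwidth Selection

Fix $0\le s<1/4$ and $M,v>0$, and put

$$\mathcal S_s=\{f:\ \|f\|_\infty\le M,\ \|f\|_{H^s}\le M,\ V>v\},\qquad \theta=\frac{1-4s}{1+4s}.$$

An *inner point* is a $C^\infty$ density, compactly supported in the interior of $I$, that satisfies all three inequalities strictly. We assume that $\mathcal S_s$ has one. Unless $\gamma$ vanishes on $I$, this holds for large $M$ and small $v$.

With the $L^1$ metric, $\mathcal S_s$ is an open subset of a complete metric space. Its residual subsets, that is, those containing a countable intersection of dense open sets, are therefore dense.

**Theorem 3.** *Assume* (P).

*(a) If $0<s<1/4$, then, with the infimum taken over all estimators,*

$$\inf_{\widehat\Theta_n}\sup_{f\in\mathcal S_s}\mathcal R_n(\widehat\Theta_n,f)=(C_K+o(1))(\theta\log n)^{4/5},\tag{9}$$

*and $\widehat U(\widehat h)$ attains the right-hand side.*

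*(b) If $0\le s<1/4$, then for every sequence of estimators there is a residual set of $f\in\mathcal S_s$ on which*

$$\limsup_{n\to\infty}\frac{\mathcal R_n(\widehat\Theta_n,f)}{(\log n)^{4/5}}\ge C_K\theta^{4/5}.$$

Appendix C gives the proof. For $s=0$ we have $\theta=1$. Hence the constant in (8) cannot be lowered, even though the density there is held fixed as $n$ grows.

**Theorem 4.** *Assume* (S).

*(a) If $0<s<1/4$, then*

$$\inf_{\widehat\Theta_n}\sup_{f\in\mathcal S_s}\mathcal R_n(\widehat\Theta_n,f)\asymp n^\theta.\tag{10}$$

*(b) If $0\le s<1/4$, then for every sequence of estimators there is a residual set of $f\in\mathcal S_s$ on which $\limsup_n n^{-\alpha}\mathcal R_n(\widehat\Theta_n,f)=\infty$ for all $\alpha<\theta$.*

Appendix D gives the proof.

## 3. Discussion

The exponent $4/5$ has an informal explanation. An estimator that is accurate at smooth densities must overlook an oscillation of frequency $T$ and energy $d$ as long as $d^2\lesssim Tn^{-2}\log n$. The oracle knows that the oscillation is present. It pays $\min_h\{d^2(hT)^4+n^{-2}h^{-1}\}$, which at the threshold is of order $Tn^{-2}(\log n)^{1/5}$. The quotient of the two risks is $(\log n)^{4/5}$. This exceeds the adaptation penalty of [7], whose exponent is below $1/2$.

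The results also separate the scale and location functionals. Theorem 3 applies to $\int f^2$, and to $\int xf^2$ on a compact subinterval of $(0,\infty)$. If the origin is interior to a bounded interval $I$, then Theorem 4 applies to $\int xf^2$. In that case the oracle can cancel a positive bias against a negative one that the data cannot detect.

Our results are asymptotic. The constant $700$ in (6) has not been tuned, and we make no claim about small samples. We do not treat unbounded weights, higher-order kernels, or the exact price at $s=1/4$. The constant in (10) is not determined.

## 4. Conclusion

Under (A1), (A2), and (P), one bandwidth selector comes asymptotically within a factor $C_K(\log n)^{4/5}$ of the oracle risk (5) at every bounded density with $V>0$. No estimator has a better guarantee. The selector loses nothing to first order above smoothness $1/4$. Under (S), no logarithmic guarantee over all such densities is possible.

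## Appendices

Constants $c,C>0$ may depend on $K$, $\gamma$, and the class. In Appendices A and B, $M$ bounds $\|f\|_\infty$, and estimates are uniform over the class except where a single $f\in H^1$ is considered. For a random variable $Y$, write $\|Y\|=(EY^2)^{1/2}$.

### A. Proof for Proposition 1

Let $\Gamma$ be the summand in (1), and put $g_h(x)=E\Gamma(x,X_1)=\frac12\{\gamma\,(K_h*f)+K_h*(\gamma f)\}(x)$. Hoeffding's formula gives

$$\operatorname{Var}\widehat U(h)=\frac{4(n-2)\operatorname{Var}g_h(X_1)+2\operatorname{Var}\Gamma(X_1,X_2)}{n(n-1)}.\tag{A.1}$$

Translations of $f$ and of $\gamma f$ are equicontinuous in $L^2$. Hence $g_h\to\gamma f$ in $L^2$, and

$$hE\Gamma^2=\iint\Big(\frac{\gamma(x)+\gamma(x+hu)}2\Big)^2K^2(u)f(x)f(x+hu)\,dx\,du=R(K)A+o(1).$$

Since $|E\Gamma|\le M$ and $A\ge V/(4M)$, (3) follows.

Equation (4) follows from Plancherel's theorem and the identity

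$$\tfrac12\{\gamma(x)+\gamma(y)\}=w(x)w(y)+\tfrac12\{w(x)-w(y)\}^2.$$

Because $K$ is an even density with finite variance,

$$1-\varphi_K(t)\asymp\min(1,t^2),\qquad 1-\varphi_K(t)\le\tfrac12\mu_2t^2,\qquad 1-\varphi_K(t)\sim\tfrac12\mu_2t^2\quad(t\to0).\tag{A.2}$$

Also $B(h)=-(2\pi)^{-1}\int\{1-\varphi_K(ht)\}\varphi_f\overline{\varphi_{\gamma f}}\,dt$, and multiplication by $\gamma$ is bounded on $H^s$ for $0\le s\le1$. The last two claims follow from the Cauchy–Schwarz inequality and dominated convergence. ∎

We record two consequences. First,

$$\rho_n\to0,\qquad \rho_n\ge(V-o(1))/n,\tag{A.3}$$

and near-minimizers in (5) tend to zero. The first claim follows by taking $h=1/n$. The others follow from (3) once we know that bandwidths in $\mathcal H_n$ with MSE tending to zero must themselves tend to zero. This needs proof only for constant $\gamma$, say $\gamma=1$. Then $|\varphi_f|\le1$ and (A.2) give $b(h)\ge c\min(1,h^2\delta^2)(A-\delta/\pi)$ for small fixed $\delta>0$, which suffices.

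Second, for $J>0$,

$$\min_{h>0}\Big\{\tfrac14\mu_2^2J^2h^4+\frac{2R(K)A}{n^2h}\Big\}=\Phi(J):=\frac54\Big(\frac{2R(K)A}{n^2}\Big)^{4/5}(\mu_2J)^{2/5}.\tag{A.4}$$

### B. Proof for Theorem 2

We use two published inequalities. A kernel $\Gamma$ is *canonical* if $E\Gamma(x,X_1)=0$ for all $x$. For a bounded, symmetric, canonical kernel and $u>0$, Houdré and Reynaud-Bouret [16, Theorem 3.4] give

$$P\Big(\Big|\sum_{i<j}\Gamma(X_i,X_j)\Big|>C(\Lambda_1u^{1/2}+\Lambda_2u+\Lambda_3u^{3/2}+\Lambda_4u^2)\Big)\le Ce^{-u},\tag{B.1}$$

with $C$ universal. Here $\Lambda_1^2=\binom n2E\Gamma^2$, $\Lambda_2$ is $n$ times the operator norm of $\Gamma$ on $L^2(f\,dx)$, $\Lambda_3^2=n\sup_xE\Gamma^2(x,X_1)$, and $\Lambda_4=\|\Gamma\|_\infty$.

For a sum $S$ of martingale differences bounded by $\tau$, with predictable variation $\langle S\rangle$, Freedman's inequality [17] gives

$$P\big(S\ge\sqrt{2\sigma^2y}+2\tau y,\ \langle S\rangle\le\sigma^2\big)\le e^{-y}.\tag{B.2}$$

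The exact constant requires a tail bound with the correct Gaussian leading term. We derive one from the martingale decomposition that is also used in [16].

**Lemma 5.** *Let $n\le T\le n^2$, and let $\Gamma$ be symmetric with $|\Gamma(x,x')|\le T/\{1+T^2(x-x')^2\}$. Put $a=E\Gamma^2/T$ and $D=\binom n2^{-1}\sum_{i<j}\Gamma(X_i,X_j)-E\Gamma$. For $n\ge n_0(M)$ and $1\le y\le2\log n$,*

$$P\big(|D|>Cn^{-1}\sqrt T\log^2n\big)\le Cn^{-10},\tag{B.3}$$

$$P\Big(D>\frac{2\sqrt{Tay}}n+\frac{600Ty}{n^2}+C\sqrt{\frac yn}+\frac{\sqrt T}{n^{6/5}}\Big)\le2e^{-y}+Cn^{-10}.\tag{B.4}$$

*Proof.* The function $g(x)=E\Gamma(x,X_1)$ is bounded by $\pi M$, and $a\le\pi M$. With $\Gamma_0(x,x')=\Gamma(x,x')-g(x)-g(x')+E\Gamma$, we have

$$D=\frac2n\sum_i\{g(X_i)-E\Gamma\}+\binom n2^{-1}S,\qquad S=\sum_{i<j}\Gamma_0(X_i,X_j).$$

By Hoeffding's inequality, each tail of the linear term beyond $C\sqrt{y/n}$ has probability at most $e^{-y}$, for every $y>0$.

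Put $\Gamma_1(x,x')=E\{\Gamma_0(x,X_1)\Gamma_0(x',X_1)\}$. For $k=0,1$, the kernel $\Gamma_k$ is canonical, $\|\Gamma_k\|_\infty\le CT$, and $\sup_xE|\Gamma_k(x,X_1)|\le C$. Using Schur's test for $\Lambda_2$, we obtain

$$\Lambda_1\le Cn\sqrt T,\qquad \Lambda_2\le Cn,\qquad \Lambda_3\le C\sqrt{nT},\qquad \Lambda_4\le CT.$$

All four are at most $Cn\sqrt T$. Apply (B.1) with $u=11\log n$. Outside an event of probability $Cn^{-10}$,

$$\max_{k=0,1}\ \max_{j\le n}\Big|\sum_{i<i'\le j}\Gamma_k(X_i,X_{i'})\Big|\le Cn\sqrt T\log^2n.$$

Together with the bound on the linear term, this proves (B.3).

The sum $S$ has martingale differences $\sum_{i<j}\Gamma_0(X_i,X_j)$, $j\le n$, and

$$\langle S\rangle=\sum_i(n-i)\Gamma_1(X_i,X_i)+2\sum_j\sum_{i<i'<j}\Gamma_1(X_i,X_{i'}).$$

The first sum has mean $\binom n2E\Gamma_0^2\le\binom n2Ta$, and its terms are independent and bounded by $CnT$. Apply Hoeffding's inequality to it, and the preceding bound to the second sum. Since $T\ge n$, outside an event of probability $Cn^{-10}$,

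$$\langle S\rangle\le\sigma^2:=\binom n2T\,(a+Cn^{-1/2}\log^2n).$$

Next, partition $\mathbb R$ into cells of length $1/T$. The probability that some cell contains more than $k$ observations is at most $n(nM/T)^k/(k+1)!$. This is $O(n^{-10})$ if we take $k=22$ for $T\ge n^{3/2}$ and $k=\lceil\log n\rceil$ otherwise.

Multiply the $j$th martingale difference by the indicator that no cell contains more than $k$ of $X_1,\dots,X_{j-1}$. This indicator is predictable. The operation does not increase $\langle S\rangle$, and it changes $S$ with probability $O(n^{-10})$. Since $1+2\sum_{i\ge0}(1+i^2)^{-1}<6$, the new differences are bounded by $\tau=6kT+Cn$. For large $n$, in both ranges of $T$,

$$\binom n2^{-1}\big(\sqrt{2\sigma^2y}+2\tau y\big)\le\frac{2\sqrt{Tay}}n+\frac{600Ty}{n^2}+C\sqrt T\,n^{-5/4}\log^2n.$$

Now (B.2) gives (B.4). ∎

**Step 1: $\widetilde U$ rarely exceeds $U$.** We have $|G(u)|\le(1+u^2)^{-1}$. To check this, use $|G|\le G(0)=2/(3\pi)$ for $|u|\le1.9$, and $|G(u)|\le2\sqrt{1+u^2}/(\pi|u|^3)$ otherwise. Thus Lemma 5 applies to $\Gamma_T$ and to $-\Gamma_T^2/T$. As in Appendix A, uniformly in $T\in\mathcal T$,

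$$a_T:=E\widehat a_T=R(G)A+o(1),\qquad Q_T:=E\widehat Q_T=U-\beta(T),\qquad \beta(T)=\int\min(1,t^2/T^2)\,\nu(dt).$$

Put $m=\sqrt\ell$, $y=\log(T/n)+m$, and $r=\sqrt{Ty}/n\le r_T$. The parameter $a$ of the kernel $-\Gamma_T^2/T$ is at most $a_T$. Two applications of (B.4) show that, outside an event of probability $C(n/T)e^{-m}$,

$$\begin{aligned}\widehat Q_T-Q_T&\le2r\sqrt{a_T}+600r^2+C\sqrt{y/n}+r_Tn^{-1/5},\\ a_T-\widehat a_T&\le2r\sqrt{a_T}+600r^2+2n^{-1/5}.\end{aligned}$$

Completing the square in the second line gives $\sqrt{a_T}\le\sqrt{\widehat a_T}+26r+2n^{-1/10}$. Therefore

$$p_T-(\widehat Q_T-Q_T)\ge2(r_T-r)\sqrt{a_T}-C\sqrt{y/n}-5r_Tn^{-1/10}.$$

For large $n$, $r_T-r\ge r_T\ell/(4x_T)\ge r_T/(8\ell)$. Moreover, with $z=T/n\ge1$,

$$\frac{\sqrt{y/n}}{r_T-r}\le\frac{4\sqrt{x_Ty}}{\ell\sqrt z}\le\frac{4(1+\log z)}{\sqrt z}\sqrt{\frac m\ell}\longrightarrow0$$

uniformly. Since $a_T\ge c$ and $y\ge m$, the event $E_T=\{\widehat Q_T-p_T>Q_T-\sqrt{m/n}\}$ has probability at most $C(n/T)e^{-m}$.

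We have $(\widetilde U-U)_+^2\le\sum_T(\widehat Q_T-Q_T)^21_{E_T}$. By (B.3) and the bound $|\widehat Q_T|\le T$, each summand has mean at most $Cn^{-1}e^{-m}\log^4n+Cn^{-6}$. The grid has $O(\log^2n)$ points, so

$$\|(\widetilde U-U)_+\|=o(n^{-1/2}),\qquad P\big(\widetilde U\le U-\sqrt{m/n}\big)\to1.\tag{B.5}$$

**Step 2: $\widetilde U$ is not far below $U$.** Formula (A.1), applied to $\Gamma_T$, gives $\operatorname{Var}\widehat Q_T\le CT/n^2=o(r_T^2)$. Hence, for each nonrandom $T\in\mathcal T$,

$$\|(U-\widetilde U)_+\|\le\beta(T)+(2+o(1))\,r_T\sqrt{R(G)A}+700r_T^2.\tag{B.6}$$

Write $\rho=\rho_n(f)$. Choose $h_*\in\mathcal H_n$ with $\operatorname{MSE}_f(h_*)\le(1+1/n)\rho$, and define $J$ by $\Phi(J)=\rho$. By (3), (4), (A.3), and (A.4),

$$\frac{2|B(h_*)|}{\mu_2h_*^2}\le(1+o(1))J,\qquad b(h_*)\le|B(h_*)|+Cn^{-1/2}\le C\sqrt\rho.$$

Fix $0<\varepsilon<1$. Treating small and large $|ht|$ separately in (A.2), we obtain, for all $t$, $h$, and $T$,

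$$\min(1,t^2/T^2)\le\Big\{\frac{2(1+\varepsilon)}{\mu_2h^2T^2}+C_\varepsilon\Big\}\{1-\varphi_K(ht)\}.$$

Take $h=h_*$, integrate against $\nu$, and use (4). For large $n$ and $T\ge n$, this gives

$$\beta(T)\le(1+2\varepsilon)J/T^2+C_\varepsilon\sqrt\rho.\tag{B.7}$$

Put $L=\log_+(n\rho)+\ell$ and $q=2\sqrt{LR(G)A}/n$. The function $J/T^2+q\sqrt T$ is minimized at $T_*=(4J/q)^{2/5}$. Its minimum $\mathcal E=\frac54q\sqrt{T_*}$ satisfies

$$\mathcal E^2=\tfrac{25}{16}q^{8/5}(4J)^{2/5}=C_KL^{4/5}\rho,\qquad T_*\asymp n^2\rho L^{-1/5}.$$

There are three cases.

- If $\mathcal E\ge\varepsilon$, take $T=n$. The right side of (B.6) tends to zero, because $\beta(n)\le Cb(1/n)\to0$.
- If $\mathcal E<\varepsilon$ and $T_*<n$, again take $T=n$. Then $J/n^2\le\mathcal E$ and $r_n\le C\sqrt{\ell\rho}$.
- Otherwise, take $T\in\mathcal T\cap[T_*,e^{1/\ell}T_*]$. For large $n$, such a point exists and $T\le n^2\rho$, so $x_T\le L$. Consequently $2r_T\sqrt{R(G)A}\le q\sqrt T$ and $r_T^2\le C\varepsilon\mathcal E$.

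In every case, (B.6) and (B.7) give, for large $n$,

$$\|(U-\widetilde U)_+\|\le(1+C\varepsilon)\sqrt{C_KL^{4/5}\rho}+C_\varepsilon\sqrt{\ell\rho}.\tag{B.8}$$

**Step 3: proof of (a).** Let $\overline U$ be the maximum of $\widehat U$ over $[n^{-3},h_1]$. By continuity in $h$,

$$\widehat U(\widehat h_2)=\max\{\widehat U(h_1),\min(\widetilde U,\overline U)\}.$$

It follows that

$$|\widehat U(\widehat h_2)-U|\le(U-\widetilde U)_++(\widetilde U-U)_++(\widehat U(h_1)-U)_++(U-\overline U)_+.$$

The second and third terms have norm $O(n^{-1/2})$, by (B.5), (3), and (4).

For the fourth term, (3) forces $h_*\ge n^{-3}$, so $\overline U\ge\widehat U(\min(h_*,h_1))$. The MSE at this bandwidth is at most $C\rho$. This is immediate if $h_*\le h_1$. Otherwise it follows from $b(h_1)\le Cb(h_*)$, a consequence of (A.2). The last step of the selector changes the estimate by at most $(n\ell)^{-1/2}$, so

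$$\|\widehat U(\widehat h)-U\|\le\|(U-\widetilde U)_+\|+C\sqrt\rho.\tag{B.9}$$

Combine (B.8) and (B.9). Since $\ell=o((\log n)^{4/5})$, $\rho\to0$, and $\varepsilon$ is arbitrary, we obtain (7) and (8).

**Step 4: proof of (b) and (c).** The formula for $\widehat U(\widehat h_2)$ also gives

$$|\widehat U(\widehat h)-U|\le|\widehat U(h_1)-U|+(\widetilde U-U)_++(n\ell)^{-1/2}.$$

For $s>1/4$, Proposition 1 gives $\operatorname{MSE}_f(h_1)=(V+o(1))/n$. Now (B.5) and (A.3) prove (b).

If $f\in H^1$, then $\widehat U(h_1)=U+O_P(n^{-1/2})$, so $P(\widehat h_2=h_1)\to1$ by (B.5). The derivative $-h\widehat U'(h)$ is the statistic (1) with kernel $K(u)+uK'(u)$. That kernel is even, has integral zero, and has Fourier transform $O(\min(1,t^2))$. Plancherel's theorem and (A.1) therefore give

$$\|h\widehat U'(h)\|\le C(h^2+hn^{-1/2}+n^{-1}h^{-1/2}).$$

Integrating against $dh/h$ yields

$$\sup_{h_1\le h\le n^{-1/3}}|\widehat U(h)-\widehat U(h_1)|=O_P\big((n\log n)^{-1/2}\big)=o_P\big((n\ell)^{-1/2}\big).$$

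Thus $\widehat h_0$ is accepted with probability tending to one. ∎

### C. Proof for Theorem 3

For $s>0$ the class $\mathcal S_s$ is regular, and the bandwidth $n^{-2/(1+4s)}$ has MSE at most $Cn^{\theta-1}$ on it. The upper bound in (9) therefore follows from (7).

For the lower bounds, we prove that every sequence of estimators and every nonempty open $\mathcal O\subset\mathcal S_s$, $0\le s<1/4$, satisfy

$$\liminf_{n\to\infty}\ \sup_{f\in\mathcal O}\frac{\mathcal R_n(\widehat\Theta_n,f)}{(\log n)^{4/5}}\ge C_K\theta^{4/5}.\tag{C.1}$$

Inner points are dense in $\mathcal S_s$. Indeed, given $f\in\mathcal S_s$, contract it toward an interior point of $I$, truncate smoothly, mollify, and renormalize. This produces smooth densities, compactly supported in the interior of $I$, that converge to $f$ in $L^1\cap H^s$ and are bounded by $M+o(1)$. Mixing them with a small proportion of a fixed inner point makes the constraints strict.

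We may therefore fix an inner point $f_0\in\mathcal O$. Below, $A=A(f_0)$.

**Step 1: the perturbation.** Fix $N\ge2$. Consider the functions on $[0,1]$ that have integral zero and lie in the span of $\sin(\pi lx)$, $1\le l\le N+1$. Diagonalize the form $\int(g')^2$ on this $N$-dimensional space. By Cauchy interlacing, we obtain orthonormal functions $e_1,\dots,e_N$ with

$$\int e_l'e_k'=\lambda_l1_{\{l=k\}},\qquad \pi^2l^2\le\lambda_l\le\pi^2(l+1)^2.$$

Put $g_l=1-(l/N)^2$. As $N\to\infty$,

$$S_0=\sum g_l\sim\frac{2N}3,\qquad S_1=\sum g_l^2\sim\frac{8N}{15},\qquad S_2=\sum\lambda_lg_l\sim\frac{2\pi^2N^3}{15}.\tag{C.2}$$

Fix $0<\alpha<\theta$ and $0<\varepsilon<1/2$. Constants may now depend on $f_0$, $N$, $\alpha$, and $\varepsilon$. Set

$$\Delta=n^{-1-\alpha},\qquad L=(1-2\varepsilon)\alpha\log n,\qquad \eta^4=\frac{4L}{n^2\Delta AS_1},\qquad x_j=j\Delta.$$

Call the cell $[x_j,x_{j+1})$ *active* if $f_0(x_j)\ge n^{-1/2}$. Then $f_0/f_0(x_j)\to1$ uniformly on active cells. For signs $\xi_{jl}=\pm1$, define $f_\xi=f_0+u$, where

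$$u(x)=\eta\,w(x_j)f_0(x_j)\sum_{l=1}^N\xi_{jl}\sqrt{g_l}\,e_l\Big(\frac{x-x_j}\Delta\Big)$$

on active cells, and $u=0$ elsewhere.

The function $u$ is continuous, integrates to zero on every cell, and satisfies $|u|\le C\eta f_0$. Interpolation between $L^2$ and $H^1$ gives $\|u\|_{H^s}\le C\eta\Delta^{-s}$, which tends to zero because $\alpha<\theta$. Hence $f_\xi\in\mathcal O$ for large $n$. These densities, taken over all large $n$, form a relatively compact subset of $L^2$, and so a regular class.

**Step 2: separation and oracle risk.** Riemann sums give, uniformly in $\xi$,

$$U(f_\xi)-U(f_0)=\int\gamma u^2+O(\eta\Delta)\sim d:=\eta^2AS_0,\qquad \|(wf_\xi)'\|_2^2\sim J:=\frac{\eta^2AS_2}{\Delta^2}.$$

By (4) and (A.2), the absolute bias at $f_\xi$ is at most $(\frac12+o(1))\mu_2Jh^2$. The minimizer in (A.4) has order $\Delta L^{-1/5}$ and lies in $\mathcal H_n$. Also $n\Phi(J)\to\infty$. Thus $\rho_n(f_\xi)\le(1+o(1))\Phi(J)$. Substitution gives

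$$\frac{d^2}{\Phi(J)}=c_NL^{4/5},\qquad c_N=\frac45S_0^2\Big(\frac2{S_1R(K)\sqrt{\mu_2S_2}}\Big)^{4/5}.\tag{C.3}$$

By (C.2), as $N\to\infty$,

$$c_N\longrightarrow\frac{16}{45}\Big(\frac{15\sqrt{15/2}}{4\pi R(K)\sqrt{\mu_2}}\Big)^{4/5}=C_K.$$

**Step 3: the likelihood ratio.** Let $P_0$ be the law of the sample under $f_0$. Let $P_1$ be its law under $f_\xi$ with independent uniform signs, and put $Z=dP_1/dP_0$. We claim that

$$(\log Z)/L\to1\quad\text{in }P_1\text{-probability}.\tag{C.4}$$

The allocation of the observations to cells has the same law under $P_0$ and $P_1$. Let $N_j$ be the cell counts, put $\gamma_j=\gamma(x_j)$, and fix an integer $k>1/\alpha$. Then $P(\max_jN_j>k)\le n(nM\Delta)^k\to0$. The sum $\sum_j\gamma_j^2\binom{N_j}2$ over active cells has mean asymptotic to $n^2\Delta A/2\to\infty$, and variance $O(n^2\Delta+n^3\Delta^2)=O(n^2\Delta)$. It therefore equals $(1+o_P(1))n^2\Delta A/2$.

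Condition on an allocation with $\max_jN_j\le k$. The cells are then independent under both measures. We have $Z=\prod_jZ_j$, where

$$Z_j=E_\xi\prod_{X_i\in[x_j,x_{j+1})}\Big(1+\frac{u(X_i)}{f_0(X_i)}\Big)$$

is the conditional likelihood ratio of cell $j$. Terms of odd degree in $u$ average to zero. On an active cell, summing over the pairs of observations in it,

$$Z_j-1=\sum_{i<i'}\frac{E_\xi\{u(X_i)u(X_{i'})\}}{f_0(X_i)f_0(X_{i'})}+O(\eta^4\gamma_j^2)1_{\{N_j\ge4\}}.$$

Under $P_0$ the pair terms are canonical, and hence orthogonal. Each has second moment $(1+o(1))\eta^4\gamma_j^2S_1$. Thus, uniformly in $j$,

$$\chi_j:=E_0(Z_j-1)^2=(1+o(1))\eta^4\gamma_j^2S_1\binom{N_j}2,\qquad |Z_j-1|\le C\eta^2.$$

Since $E_0Z_j=1$, Taylor's formula gives $E_1\log Z_j=E_0(Z_j\log Z_j)=(\frac12+o(1))\chi_j$ and $E_1\log^2Z_j\le2\chi_j$. The choice of $\eta$ gives $\sum_j\chi_j=(2+o_P(1))L$. Chebyshev's inequality, applied conditionally, proves (C.4).

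**Step 4: the risk.** In proving (C.1), we may restrict attention to those $n$ with $\mathcal R_n(\widehat\Theta_n,f_0)\le\log n$. We have $\rho_n(f_0)=O(1/n)$ and $d^2\asymp n^{\alpha-1}\log n$. So the event $F=\{|\widehat\Theta_n-U(f_0)|>\varepsilon d\}$ has $P_0(F)\le Cn^{-\alpha}$. By (C.4),

$$P_1(F)\le n^{(1-\varepsilon)\alpha}P_0(F)+P_1\big(Z>n^{(1-\varepsilon)\alpha}\big)\longrightarrow0.$$

Some $f_\xi$ therefore has risk at least $(1-\varepsilon-o(1))^2d^2$. Apply (C.3), and then let $\varepsilon\to0$, $\alpha\to\theta$, and $N\to\infty$. This proves (C.1), and with it part (a).

**Step 5: fixed densities.** For fixed $n$, the risk of $\widehat\Theta_n$ is lower semicontinuous on $\mathcal S_s$, being the supremum of continuous truncated risks. The oracle risk is upper semicontinuous, being an infimum of continuous functions. For $0<c<C_K\theta^{4/5}$ and any $k$, the set

$$\bigcup_{n\ge k}\big\{f:\ E_f(\widehat\Theta_n-U)^2>c(\log n)^{4/5}\rho_n(f)\big\}$$

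is therefore open. It is dense by (C.1). Intersecting over $k$ and rational $c$ proves part (b). ∎

### D. Proof for Theorem 4

The upper bound in (10) follows from Proposition 1 with $h=n^{-2/(1+4s)}$, together with (A.3).

Let $\mathcal O\subset\mathcal S_s$ be nonempty and open, and fix $\alpha\in(0,1)$ with $\alpha\le\theta$. We show that, for large $n$,

$$\inf_{\widehat\Theta_n}\sup_{f\in\mathcal O}\mathcal R_n(\widehat\Theta_n,f)\ge cn^\alpha.\tag{D.1}$$

Taking $\alpha=\theta$ then gives (a). The category argument in Step 5 of Appendix C, with powers of $n$ in place of $c(\log n)^{4/5}$, gives (b).

**Step 1: the densities.** Choose compact intervals $I_+$ and $I_-$ in the interior of $I$ on which $\gamma>0$ and $\gamma<0$, respectively. Choose an inner point $f_0\in\mathcal O$. After mixing in a small proportion of another smooth density, we may assume that $f_0>0$ on both intervals.

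A *ripple* of width $\delta$ and amplitude $\tau$ on an interval is a function equal to $\pm\tau\sqrt2\sin(2\pi x/\delta)$ on each cell $[j\delta,(j+1)\delta)$ contained in that interval, and to zero elsewhere.

Put $\kappa=\int_{I_+}\gamma$, $\Delta=n^{-1-\alpha}$, and $\eta=c_1n^{(\alpha-1)/4}$. Let $u$ be the ripple on $I_+$ with width $\Delta$, amplitude $\eta$, and signs $\xi_j$. Let $z$ be the ripple on $I_-$ with width $n^{-1/2}$, amplitude $\eta\,(2\kappa/\int_{I_-}|\gamma|)^{1/2}$, and positive signs. Define

$$f_1=f_0+z,\qquad f_\xi=f_1+u.$$

Both ripples tend to zero uniformly, and their $H^s$ norms are at most $C\eta\Delta^{-s}\le Cc_1$. For small $c_1$ and large $n$, all these densities lie in $\mathcal O$ and form a regular class. Moreover,

$$\int\gamma u^2\sim\kappa\eta^2,\qquad \int\gamma z^2\sim-2\kappa\eta^2,\qquad \|f_1\|_{H^1}=O(\eta\sqrt n).$$

**Step 2: the oracle risks are $O(1/n)$.** For $f_1$, take $h=1/n$ in Proposition 1.

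For $f_\xi$, write $B_g(h)=\int\gamma g\,(K_h*g-g)$. A ripple $\zeta$ of width $\delta$ and amplitude $\tau$ on $I_\pm$ has a primitive of $L^2$ norm $O(\tau\delta)$. Since $K'\in L^1$, integration by parts gives, for $g\in H^1$,

$$B_{g+\zeta}(h)=B_g(h)-\int\gamma\zeta^2+O\big(\tau\delta\|g\|_{H^1}+\tau^2\delta/h\big).\tag{D.2}$$

With $g=f_1$ and $\zeta=u$, this yields $B_{f_\xi}(h)=B_{f_1}(h)-(\kappa+o(1))\eta^2$ for $h\ge n^{-3/4}$.

Proposition 1 gives $B_{f_1}(n^{-3/4})=o(\eta^2)$. Next apply (D.2) with $g=f_0$ and $\zeta=z$. Since $n^{-1/2}=o(\eta^2)$, we get $B_{f_1}(n^{-1/4})\sim2\kappa\eta^2$. Hence, uniformly in $\xi$,

$$B_{f_\xi}(n^{-3/4})\sim-\kappa\eta^2,\qquad B_{f_\xi}(n^{-1/4})\sim\kappa\eta^2.$$

By continuity, the bias vanishes at some bandwidth between these two. At that bandwidth (3) gives an MSE of order $1/n$.

**Step 3: every estimator has risk at least $c\eta^4$.** Let $Z$ be the likelihood ratio of the uniform mixture of the sample laws under $f_\xi$, relative to the sample law under $f_1$. Let $t_j$ be the integral of $u^2/f_1$ over the $j$th cell of $I_+$. There are $O(1/\Delta)$ such cells, and $t_j\le C\eta^2\Delta$. With independent sign vectors $\xi$ and $\xi'$,

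$$E_{f_1}Z^2=E_{\xi,\xi'}\Big(1+\sum_j\xi_j\xi_j't_j\Big)^n\le\exp\Big(\frac{n^2}2\sum_jt_j^2\Big)\le\exp(Cc_1^4).$$

For small $c_1$, the two laws are within total variation distance $1/2$. Also $U(f_\xi)-U(f_1)\sim\kappa\eta^2$ uniformly in $\xi$. Thresholding an estimator at $U(f_1)+\kappa\eta^2/2$ gives a test whose two error probabilities sum to at least $1/2$. The estimator therefore has risk at least $c\eta^4$ at $f_1$ or at some $f_\xi$. Since $n\eta^4=c_1^4n^\alpha$, Step 2 gives (D.1). ∎

## References

[1] I. A. Ahmad, "Nonparametric estimation of the location and scale parameters based on density estimation," *Annals of the Institute of Statistical Mathematics*, vol. 34, pp. 39–53, 1982.

[2] S. Chen, "Optimal bandwidth selection for kernel density functionals estimation," *Journal of Probability and Statistics*, vol. 2015, Article ID 242683, 2015.

[3] P. Hall and J. S. Marron, "Estimation of integrated squared density derivatives," *Statistics & Probability Letters*, vol. 6, pp. 109–115, 1987.

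[4] J. L. Powell and T. M. Stoker, "Optimal bandwidth choice for density-weighted averages," *Journal of Econometrics*, vol. 75, pp. 291–316, 1996.

[5] J. E. Chacón and C. Tenreiro, "Exact and asymptotically optimal bandwidths for kernel estimation of density functionals," *Methodology and Computing in Applied Probability*, vol. 14, pp. 523–548, 2012.

[6] P. J. Bickel and Y. Ritov, "Estimating integrated squared density derivatives: sharp best order of convergence estimates," *Sankhyā A*, vol. 50, pp. 381–393, 1988.

[7] S. Efromovich and M. Low, "On optimal adaptive estimation of a quadratic functional," *The Annals of Statistics*, vol. 24, pp. 1106–1125, 1996.

[8] B. Laurent and P. Massart, "Adaptive estimation of a quadratic functional by model selection," *The Annals of Statistics*, vol. 28, pp. 1302–1338, 2000.

[9] B. Laurent, "Adaptive estimation of a quadratic functional of a density by model selection," *ESAIM: Probability and Statistics*, vol. 9, pp. 1–18, 2005.

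[10] E. Giné and R. Nickl, "A simple adaptive estimator of the integrated square of a density," *Bernoulli*, vol. 14, pp. 47–61, 2008.

[11] J. Klemelä, "Sharp adaptive estimation of quadratic functionals," *Probability Theory and Related Fields*, vol. 134, pp. 539–564, 2006.

[12] R. Mukherjee, E. Tchetgen Tchetgen, and J. Robins, "Lepski's method and adaptive estimation of nonlinear integral functionals of density," arXiv:1508.00249, 2015.

[13] G. Cleanthous, A. G. Georgiadis, and O. V. Lepski, "Adaptive estimation of $\mathbb L_2$-norm of a probability density and related topics I. Lower bounds," arXiv:2405.16515, 2024.

[14] C. J. Stone, "An asymptotically optimal window selection rule for kernel density estimates," *The Annals of Statistics*, vol. 12, pp. 1285–1297, 1984.

[15] D. L. Donoho and M. Nussbaum, "Minimax quadratic estimation of a quadratic functional," *Journal of Complexity*, vol. 6, pp. 290–323, 1990.

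[16] C. Houdré and P. Reynaud-Bouret, "Exponential inequalities, with constants, for U-statistics of order two," in *Stochastic Inequalities and Applications*, pp. 55–69, Birkhäuser, 2003.

[17] D. A. Freedman, "On tail probabilities for martingales," *The Annals of Probability*, vol. 3, pp. 100–118, 1975.
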